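# On attainability in simplicial quadratic optimization over smooth cones: nowhere algebraic examples and a rigidity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze and Yıldırım asked whether their attainability theorem for simplicial quadratic problems extends beyond polyhedral cones. We study how smooth a proper cone in $\mathbb R^n$ can be if the theorem holds for it. For every $n\ge3$ we construct a dense family of such cones whose boundaries are of class $C^{2,\beta}$ for all $\beta<1$ and are nowhere algebraic. For $n\ge5$ this exponent is optimal: the theorem holds for a proper cone with $C^3$ boundary if and only if it is a second-order cone. For $n=4$ we prove the same characterization for $C^{3,1}$ boundaries. For $n=3$ it fails even for analytic boundaries.

**Keywords** — Attainability, copositive matrices, Frank-Wolfe theorem, second-order cone, osculating conics

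**AMS Subject Classification:** 90C20, 90C26, 52A20, 53A15

## 1 Introduction

Let $\mathbb K\subset\mathbb R^n$ be a proper (closed, convex, pointed and solid) cone. For $\mathbf a\in\mathbb K^*\setminus\{\mathbf o\}$, the simplicial conic quadratic optimization problem is

$$p^*=\inf\left\{\tfrac12\mathbf y^\top\mathsf F\,\mathbf y+\mathbf f^\top\mathbf y:\ \mathbf a^\top\mathbf y=1,\ \mathbf y\in\mathbb K\right\},\tag{SCQP}$$

where $\mathsf F$ is any symmetric matrix. We call $\mathbb K$ *attaining* if $p^*$ is attained whenever it is finite, for all choices of $\mathsf F$, $\mathbf f$ and $\mathbf a$.

Bomze and Yıldırım [1] show that the copositive reformulation of (SCQP) is exact for every cone. By extending an irreducibility lemma of Hildebrand [3], they also show that polyhedral cones are attaining, and they deduce the Frank-Wolfe theorem [2]. They close by asking whether the lemma, and hence attainability, persists for nonpolyhedral cones when $\mathbf a\in\mathbb K^*$. It cannot persist for all of them, since their Example 2 can be homogenized. The real issue is which cones are attaining.

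Known extensions of the Frank-Wolfe theorem treat one feasible set at a time. Kummer [5] covers sums of a compact set and a polyhedral cone; see [8] for a converse and further results. Luo and Zhang [7] prove that a quadratic function attains a finite infimum over any set defined by one convex quadratic inequality and finitely many linear ones. Thus second-order cones are attaining, their slices being solid ellipsoids and paraboloids. Recently, Lee, Li and Pham [6] replaced the quadratic constraint by a convex polynomial one.

### 1.1 Contribution; organization of the paper

We prove two complementary results.

* For $n\ge3$, every proper cone can be approximated by attaining cones whose boundaries are $C^{2,\beta}$ for all $\beta<1$ and nowhere algebraic (Theorem 3.1). The theorems just quoted apply to none of their unbounded slices.
* A proper cone with $C^3$ boundary and $n\ge5$, or with $C^{3,1}$ boundary and $n=4$, is attaining only if it is a second-order cone (Theorem 4.1). No curvature or algebraicity assumption is made.

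So for $n\ge5$, the critical order of smoothness for the question in [1] is exactly three.

Section 2 translates irreducibility into a property of inscribed ellipses and derives two consequences in the plane. Section 3 contains the construction. Section 4 proves the rigidity theorem and gives examples. The appendix in Section 5 proves two classical facts at the low regularity needed here.

### 1.2 Notation; background on bases and polarity

Put $d=n-1$. Up to a linear isomorphism, every proper cone is
$$\mathbb K(C)=\{\lambda(1,x):\lambda\ge0,\ x\in C\}$$
for a convex body $C\subset\mathbb R^d$. Smoothness of the boundary of the cone means smoothness of $\partial C$. The cone is a *second-order cone* if $C$ is an ellipsoid. A *quadratic* is a polynomial of degree at most two.

If $0\in\operatorname{int}C$, then $\mathbb K(C)^*=\mathbb K(D)$, where
$$D=\{z:1+z^\top x\ge0\text{ for all }x\in C\}.$$
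An open piece of $\partial C$ of class $C^3$ (or $C^{3,1}$) with positive Gauss curvature corresponds to a piece of $\partial D$ with the same properties. Indeed, $-\partial D$ is a level set of the support function of $C$, whose gradient is the inverse Gauss map; see [10, Section 2.5].

For a $C^3$ function $h$, the inequality $\partial_v^4h\le N$ is meant in the sense of distributions. Equivalently, $s\mapsto\partial_v^3h(x+sv)-Ns$ is nonincreasing along segments in the domain. The letter $c$ in an estimate denotes a positive constant.

## 2 Irreducibility results

### 2.1 Reformulation on a base

The first lemma restates the link, used in [1], between attainability and [1, Corollary 2.2].

**Lemma 2.1.** *$\mathbb K(C)$ is attaining if and only if the following holds. Whenever $t\ne0$ is affine and nonnegative on $C$, and $q$ is a quadratic that is positive on $C\cap\{t>0\}$, there is $\varepsilon>0$ with $q\ge\varepsilon t^2$ on $C$.*

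*Proof.* With $t(x)=\mathbf a^\top(1,x)$, the feasible points of (SCQP) are $(1,x)/t(x)$ for $x\in C\cap\{t>0\}$, a dense subset of $C$. The objectives are exactly the functions $q/t^2$. After subtracting $p^*t^2$ from $q$, a finite unattained value corresponds to a positive ratio with infimum zero. □

**Lemma 2.2.** *Let $C$ be strictly convex with $C^1$ boundary. Then it suffices to check the condition of Lemma 2.1 when $t(p)=q(p)=0$ and $\nabla q(p)=\nabla t$ at some $p\in\partial C$, and to prove $q\ge\varepsilon t^2$ only on $\partial C$ near $p$.*

*Proof.* The function $t$ has at most one zero $p$ in $C$. By compactness, we need only consider $t(p)=q(p)=0$ and points near $p$. Then $\nabla q(p)=\lambda\nabla t$ with $\lambda\ge0$.

If $\lambda=0$, then $q(p+\cdot)$ is a quadratic form that is positive on the half-space $\{t(p+\cdot)>0\}$. It is therefore positive semidefinite with kernel in $(\nabla t)^\perp$, so $q\ge\varepsilon t^2$.

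Otherwise scale to $\lambda=1$. Move a point $x\in C$ near $p$ in direction $-\nabla t$ to $x'\in\partial C$. Then
$$q(x)\ge q(x')+\tfrac12\bigl(t(x)-t(x')\bigr)\ge\varepsilon t(x')^2+\tfrac12\bigl(t(x)-t(x')\bigr)\ge c\,t(x)^2.\qquad\square$$

### 2.2 Ellipses inscribed in the polar body

Let $S$ be a planar convex body. We call a quadratic $q$ *inscribed* in $S$ if $q\ge0$ on $\partial S$ and $q<0$ somewhere in $S$. Such a $q$ is strictly convex on every line through a point of $S$ where it is negative. Hence $\{q\le0\}$ is an elliptic disc in $S$. Equivalently, $q$ is inscribed if $\emptyset\ne\{q<0\}\subseteq S$. The zeros of $q$ on $\partial S$ are its *contacts*. We use the following property of $S$.

**(E)** If an inscribed $q$ has exactly one contact, and the affine function $t$ vanishes on the tangent to the ellipse there, then $q-\varepsilon t^2$ is inscribed for all small $\varepsilon>0$.

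**Lemma 2.3.** *If $\mathbb K=\mathbb K(C)$ is attaining, then every section $S$ of $D$ by a two-dimensional plane meeting $\operatorname{int}D$ has property (E).*

*Proof.* Homogenize $q$ and $t$ on the span of $\{1\}\times S$. This space has a basis $\mathbf a,\mathbf b,\mathbf c$, with $\mathbf a$ over the contact, such that
$$q(\alpha\mathbf a+\beta\mathbf b+\gamma\mathbf c)=\beta^2-\alpha\gamma$$
and, after scaling, $t=\gamma$. The cone over the elliptic disc is generated by $\mathbf c$ and the vectors $\mathbf a+s\mathbf b+s^2\mathbf c$, $s\in\mathbb R$. All of these except $\mathbf a$ lie in $\operatorname{int}\mathbb K^*$.

Regard the three basis vectors as affine functions on $C$. Then $\mathbf c>0$ on $C$, and $4\mathbf a\mathbf c-\mathbf b^2>0$ wherever $\mathbf a>0$. By Lemma 2.1, for small $\varepsilon>0$ we have $4\mathbf a(\mathbf c-\varepsilon\mathbf a)\ge\mathbf b^2$ and $\mathbf c-\varepsilon\mathbf a>0$ on $C$.

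Therefore $\mathbf c-\varepsilon\mathbf a$ and all $\mathbf a+s\mathbf b+s^2(\mathbf c-\varepsilon\mathbf a)$ lie in $\mathbb K^*$. They generate one nappe of $\{q-\varepsilon t^2\le0\}$. The other nappe lies in $-\mathbb K^*$ and contains no point $(1,z)$. This proves (E). □

A *curved arc* of $S$ is a part of $\partial S$ which, in suitable affine coordinates $(s,y)$, is the graph of a $C^3$ function $g$ on an open interval $I$, with $g''>0$ and $S$ above the graph. We identify its points with their abscissae. Using divided differences, put
$$L_{u,v}(s,y)=y-g(u)-g[u,v](s-u),\qquad t_p=L_{p,p}.$$
The set $S\cap\{L_{u,v}\le0\}$ is the convex hull of the subarc $[u,v]$, which we call its *cap*. On the arc,
$$L_{u,v}=g[u,v,s]\,(s-u)(s-v).\tag{1}$$

Property (E) forces a one-sided gain of one derivative.

**Lemma 2.4.** *If $S$ has property (E), then every curved arc has a subarc on which $g''''\le N$ for some $N$.*

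*Proof.* For $p\in I$ and $\tau\in\mathbb R$, write $\sigma=s-p$ and
$$q_{p,\tau}=-t_p+\tfrac12g''(p)\sigma^2+\kappa(p)\,\sigma t_p+\tau t_p^2,\qquad\kappa=\frac{g'''}{3g''}.$$
Let $T_p$ be the cubic Taylor polynomial of $g$ at $p$. On the arc we have, locally uniformly in $(p,\tau)$,
$$q_{p,\tau}=-(g-T_p)+O(\sigma^4).\tag{2}$$
Let $X$ be the set of $(p,\tau)$ for which $q_{p,\tau}$ is inscribed. It is closed in $I\times\mathbb R$.

*Step 1: $X\ne\emptyset$.* For $s_0\in I$ and large $M$, the function $g''(s)-M(s-s_0)^2$ has a local maximizer $p$. Then $g-T_p\le M\sigma^4/12$ near $p$. So for large $\tau$, the quadratic $q_{p,\tau}$ is nonnegative on a fixed subarc around $p$. As $\tau\to\infty$, the sets $\{q_{p,\tau}\le0\}$ shrink to the point $p$. Hence $(p,\tau)\in X$ for large $\tau$.

*Step 2: a Baire argument.* Let $X_0\subseteq X$ consist of the pairs whose only contact is $p$. If $(p,\tau)\in X$ and $\tau'>\tau$, then $(p,\tau')\in X_0$. Thus the closed sets
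$$Y_k=\{(p,\tau)\in X:\text{some contact has distance}\ge1/k\text{ from }p\}$$
are nowhere dense in $X$. By (E), $X_0$ is the union of the closed sets $X_k=\{(p,\tau):(p,\tau-1/k)\in X\}$, $k\ge1$. Together these two families cover $X$, so some $X_k$ has interior in $X$. Fix $(p_0,\tau_0)\in X$ with a neighbourhood in $X$ contained in $X_0$.

*Step 3: varying the shape.* After a shear, $g'(p_0)=0$. The quadratic part of $q_{p,\tau}$ is $As^2+Bsy+\tau y^2$, where
$$A(p,\tau)=\tfrac12g''(p)-\kappa(p)g'(p)+\tau g'(p)^2.$$
Put $c_0=\tau_0/A(p_0,\tau_0)$. For $p$ in a small open interval $J\ni p_0$, the equation $\tau=c_0A(p,\tau)$ has a unique solution $\tau(p)$, which is continuous in $p$. The quadratic part of $q_{p,\tau(p)}$ is then a positive multiple of
$$\Sigma_b=s^2+bsy+c_0y^2,$$
with $b=b(p)$ continuous. The set $Z=\{p\in J:(p,\tau(p))\in X\}$ is closed in $J$ and contains $p_0$. If $J$ is small, then $(p,\tau(p))\in X_0$ for all $p\in Z$.

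We claim that $b(\cdot)$ has no local maximum on $Z$. Fix $p\in Z$. For $b$ near $b(p)$, use $\Sigma_b$ as the Euclidean structure, and let $B_b$ be the largest disc in $S$ through $p$. Either $B_b$ is the osculating disc at $p$, or it has a second contact. Every limit of $B_b$ as $b\to b(p)$ lies in the osculating disc $\{q_{p,\tau(p)}\le0\}$, which meets $\partial S$ only at $p$. So any second contacts tend to $p$. By Lemma 5.1, in either case there are points $p'\to p$ whose osculating $\Sigma_b$-disc lies in $S$.

Such a disc has an equation of the form $q_{p',\tau'}\le0$, except possibly for the coefficient of $\sigma t_{p'}$. Nonnegativity on the arc on both sides of $p'$ forces this coefficient to be $\kappa(p')$. Hence $\tau'=\tau(p')$, $p'\in Z$ and $b(p')=b$. This proves the claim.

*Step 4: conclusion.* If $Z$ had empty interior, we could choose a compact interval around $p_0$ in $J$ with endpoints outside $Z$. Maximizing $b(\cdot)$ over its intersection with $Z$ would contradict Step 3. So $Z$ contains a compact interval of positive length. By (2), for $p$ in that interval and small $\sigma$,
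$$g(p+\sigma)+g(p-\sigma)-2g(p)-\sigma^2g''(p)\le M'\sigma^4$$
with a uniform constant $M'$. Divided by $\sigma^4$, the left side tends to $g''''/12$ as a distribution. □

The next proof uses nested arcs, following the approach to sextactic points of Mukhopadhyaya and of Thorbergsson and Umehara; see [12]. That theory assumes four derivatives. Here a summability estimate takes their place.

We need a standard fact about lower convex hulls.

**(F)** If $\rho$ is continuous on $\partial S$ and $z\in\operatorname{int}S$, there is an affine $\ell$ such that $\rho+\ell\ge0$ on $\partial S$ and $z$ lies in the convex hull of the zeros of $\rho+\ell$.

To obtain $\ell$, support the convex hull of the graph of $\rho$ from below at its lowest point over $z$.

**Lemma 2.5.** *Let $S$ have property (E). Suppose that an inscribed quadratic has three contacts on a curved arc with $g''''\le N$. Then a nondegenerate subarc lies on a conic.*

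*Proof.* Let $q_1$ be the quadratic, and let $I_1$ be the compact subarc spanned by the three contacts.

*Step 1: an area bound.* Consider any inscribed ellipse with three contacts in $I_1$. Let $\mathcal A$ be its area and $y=e(s)$ its lower boundary. Direct differentiation gives
$$(e'')^{-2/3}=(\pi/\mathcal A)^{2/3}\bigl(R^2-(s-s_0)^2\bigr)$$
for some $R$ and $s_0$. The hypothesis implies that $w=(g'')^{-2/3}$ satisfies $w''\ge-N'$ on $I_1$ for some $N'>0$. Since $e-g$ has three double zeros, Rolle's theorem gives four zeros of $w-(e'')^{-2/3}$. This function is therefore not strictly convex, so $2(\pi/\mathcal A)^{2/3}\le N'$. Thus these areas have a positive lower bound.

*Step 2: an exchange.* Let an inscribed $q$ have contacts $a,b,c\in I_1$, with $b<c$ and $a\notin[b,c]$. The function $\rho=q/t_a\ge0$ extends continuously to $\partial S$. Choose $z$ in the interior of the cap of $[b,c]$, take $\ell$ from (F), and put $q'=q+t_a\ell$. Then $\ell(b),\ell(c)\ge0$. Also $\ell\le0$ at the zeros of $\rho+\ell$, so $\ell(z)\le0$.

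If $\ell=0$, we keep $q$ and its triple of contacts. Suppose $\ell\ne0$. Then $\ell>0$ on $\partial S\setminus[b,c]$. Indeed, the segment from $z$ to a point of that set crosses the open chord $bc$. A nonpositive value at its endpoint would force $\ell(b)=\ell(c)=\ell(z)=0$.

Consequently $\rho+\ell$ has two zeros $b'<c'$ in $[b,c]$. Moreover, $\ell$ vanishes at some $u\in[b,b']$ and some $v\in[c',c]$. Hence
$$q'=q+\delta\,t_aL_{u,v},\qquad\delta>0.$$

The quadratic $q'$ is nonnegative on $\partial S$ and vanishes at $a,b',c'$. In barycentric coordinates for these points,
$$q'=\alpha\lambda_2\lambda_3+\lambda_1(\beta\lambda_2+\gamma\lambda_3).$$
On the tangent at $a$ we have $q'=q$, which has a double zero at $a$ and is positive elsewhere. So $\beta\lambda_2+\gamma\lambda_3$ vanishes on the tangent. As $\lambda_2\lambda_3<0$ there away from $a$, we get $\alpha<0$. Thus $q'$ is negative on the open chord $b'c'$, and it is inscribed. Its new triple is $a,b',c'$.

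In both cases, given $x\in[b,c]$, we can make $q'$ have a contact arbitrarily close to $x$ by taking $z$ close to $x$. This is because some contact satisfies $t_x\le t_x(z)$.

*Step 3: iteration.* Let $(x_k)$ be a dense sequence in $I_1$. Given $q_k$ and a triple spanning $I_k$, do nothing if $x_k\notin I_k$. Otherwise apply Step 2 to two consecutive points of the triple enclosing $x_k$, so that $q_{k+1}$ has a contact within $1/k$ of $x_k$. The arcs $I_k$ are nested, and
$$q_{k+1}=q_k+\delta_k\,t_{a_k}L_{u_k,v_k},\qquad\delta_k\ge0,\quad a_k,u_k,v_k\in I_k.\tag{3}$$
Put $I_\infty=\bigcap_kI_k$. By Step 1, a subsequence of the discs $\{q_k\le0\}$ converges to a nondegenerate elliptic disc $E\subseteq S$. It contains the endpoints of $I_\infty$.

Suppose $\sum\delta_k=\infty$. At each point of $S$ outside the cap of $I_\infty$, the products $t_{a_k}L_{u_k,v_k}$ are eventually bounded below by a positive constant, so $q_k\to+\infty$ there. Thus $E$ lies in that cap. This is impossible, since the cap is a point or has corners at the endpoints of $I_\infty$.

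Hence $\sum\delta_k<\infty$, and $q_k\to q_\infty$. The coefficient of $y^2$ is positive and nondecreasing, so $q_\infty\ne0$. Since $q_\infty\le0$ on $E$ and $q_\infty\ge0$ on $\partial S$, it is inscribed.

*Step 4: the limit.* If $I_\infty$ has positive length, the choice of $(x_k)$ shows that $q_\infty$ vanishes on it, and we are done.

Suppose $I_\infty=\{p\}$. Then infinitely many $\delta_k$ are positive, so (3) gives $q_\infty>0$ on $\partial S\setminus\{p\}$, while $q_\infty(p)=0$. Let $w_k$ be the endpoint of $I_k$ farther from $p$. Since $q_k(w_k)=0$, (1) and (3) give
$$q_\infty(w_k)=O\Bigl(|I_k|^4\sum_{j\ge k}\delta_j\Bigr),\qquad t_p(w_k)^2\ge c|I_k|^4.$$
So $q_\infty-\varepsilon t_p^2$ is negative somewhere on $\partial S$ for each $\varepsilon>0$, contradicting (E). □

## 3 Nowhere algebraic attaining cones

### 3.1 A function with no flat second-order remainder

We use a variant of Takagi's series [11]. Fix $\eta=2^{-9}$ and an integer $\gamma\ge1$, and put
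$$\psi(s)=\max\{0,1-\operatorname{dist}(s,\mathbb Z)/\eta\},\qquad c_k=2^{-k}(k+1)^\gamma,\qquad G(s)=-\sum_{k\ge0}c_k\psi(2^ks).$$
Define $g_\gamma$ by $g_\gamma''=G$ and $g_\gamma(0)=g_\gamma'(0)=0$. Its second-order Taylor remainder at $p$ is
$$R(s)=\int_0^s(s-u)\bigl(G(p+u)-G(p)\bigr)\,du.$$
Write $\omega_\gamma(s)=|s|^3\log^\gamma(1/|s|)$. It is essential that the alternative in (ii) and (iii) below covers every point $p$.

**Lemma 3.1.** *We have $g_\gamma\in C^{2,\beta}$ for all $\beta<1$. For each $p$, as $s\to0$:*

*(i) $R(s)=O(\omega_{\gamma+1}(s))$;*

*(ii) if $p$ is a dyadic rational, then $R(s)\ge c\,\omega_\gamma(s)$;*

*(iii) otherwise, $R(s)\le-c\,\omega_\gamma(s)$ along a sequence of nonzero $s$ tending to $0$.*

*Proof.* The smoothness and (i) follow from
$$|G(p+u)-G(p)|\le\sum_kc_k\min\{1,2^k|u|/\eta\}=O\bigl(|u|\log^{\gamma+1}(1/|u|)\bigr).$$

If $p$ is dyadic, all but finitely many terms of $G(p+u)-G(p)$ are nonnegative, and the exceptions contribute $O(|u|)$. For small $u$, the term with $\eta\le2^k|u|<2\eta$ equals $c_k\ge c|u|\log^\gamma(1/|u|)$. This proves (ii).

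For (iii), put $\delta_k=\operatorname{dist}(2^kp,\mathbb Z)>0$. For $s>0$,
$$R(s)+R(-s)=\sum_kc_kJ_k,\qquad J_k=\int_{-s}^s(s-|u|)\bigl(\psi(2^kp)-\psi(2^k(p+u))\bigr)\,du.$$
Always $J_k\le s^2$. We have $J_k\le0$ if $\delta_k\ge\eta$. We also have $J_k\le0$ if $(p-s,p+s)$ misses $2^{-k}\mathbb Z$, because $\psi$ is convex between consecutive integers.

Suppose first that $\delta_k\ge\eta$ for all large $k$. Take $s=2^{-j}$ with $j$ large. Then every $J_k\le0$. A point of $2^{-j}\mathbb Z$ lies within $s/2$ of $p$, so $J_j\le-\eta s^2/4$.

Otherwise, since $\delta_{k+1}=2\delta_k$ whenever $\delta_k\le1/4$, there are infinitely many $j$ with $\eta\le\delta_j<2\eta$. For these, $\delta_j,\dots,\delta_{j+7}\ge\eta$. Take $s=2^{-j}\delta_j$. Then $J_k\le0$ for all $k\le j+7$. With $w=2^{-j}\eta\in(s/2,s]$,
$$J_j\le-\int_0^wu(1-u/w)\,du\le-s^2/24.$$
The remaining terms contribute at most $s^2\sum_{k\ge j+8}c_k=(2^{-7}+o(1))c_js^2$.

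In both cases $s$ is comparable to $2^{-j}$, and $R(s)+R(-s)\le-c\,\omega_\gamma(s)$. This proves (iii). □

### 3.2 The construction

Each coordinate receives its own degree of roughness. Put $\gamma_j=2(d-j)+1$ for $j=1,\dots,d$, so that
$$\omega_{\gamma_j+1}=o(\omega_{\gamma_i})\quad\text{for }i<j.\tag{4}$$

**Lemma 3.2.** *Let $\Phi(x)=\Phi_0(x)+\varepsilon\sum_jg_{\gamma_j}(x_j)$, with $\Phi_0\in C^3$ and $\varepsilon>0$. Suppose $\Phi(p)=0$ and $\nabla\Phi(p)\ne0$. Let $f$ be $C^3$ near $p$, with $f(p)=0$, $\nabla f(p)=-\nabla\Phi(p)$, and $f\ge0$ on $\{\Phi=0\}$ near $p$. Then*
$$f(p+x)\ge c\|x\|^3\qquad\text{for all small }x\text{ with }\Phi(p+x)=0.$$

*Proof.* Let $\pi$ be the orthogonal projection onto $T=\nabla\Phi(p)^\perp$. On the hypersurface, $x-\pi x=O(\|x\|^2)$. Expanding $f+\Phi$ gives there
$$f(p+x)=Q(\pi x)+\varepsilon\sum_jR_j(x_j)+O(\|x\|^3),\tag{5}$$
where $Q$ is a quadratic form on $T$ and $R_j$ is the remainder of $g_{\gamma_j}$ at $p_j$. Since $f\ge0$, the form $Q$ is positive semidefinite. Let $V\subseteq T$ be its kernel. Call an index $i$ a *pivot* if some $v\in V$ has $v_1=\dots=v_{i-1}=0$ and $v_i=1$.

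We claim that $p_i$ is dyadic for every pivot $i$. Follow the curve on the hypersurface that projects onto $\mathbb Rv$. Along it, $x_i$ takes every small value $s$. We have $x_j=O(s^2)$ for $j<i$, $x_j=O(s)$ for $j>i$, and $Q(\pi x)=0$. By Lemma 3.1(i), (4) and (5),
$$f(p+x)=\varepsilon R_i(s)+o(\omega_{\gamma_i}(s)).$$
Since $f\ge0$, Lemma 3.1(iii) proves the claim.

Now put
$$\Delta(x)=\operatorname{dist}(x,V)^2+\sum_{i\text{ pivot}}\omega_{\gamma_i}(x_i).$$
By Lemma 3.1(ii), $Q(\pi x)$ and the pivot terms in (5) add up to at least $c\Delta(x)-O(\|x\|^4)$.

On $V$, each nonpivot coordinate is a linear combination of earlier pivot coordinates. So for a nonpivot $j$,
$$|x_j|=O\Bigl(\operatorname{dist}(x,V)+\sum_{i<j,\ i\text{ pivot}}|x_i|\Bigr).$$
Together with Lemma 3.1(i) and (4), this yields $R_j(x_j)=o(\Delta(x))$ and $\|x\|^3=o(\Delta(x))$. Thus (5) gives $f(p+x)\ge c\Delta(x)\ge c\|x\|^3$. □

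**Theorem 3.1.** *Let $n\ge3$, let $C_0\subset\mathbb R^{n-1}$ be a convex body, and let $\delta>0$. There is a convex body $C\supseteq C_0$, within Hausdorff distance $\delta$ of $C_0$, such that:*

*(i) $\partial C$ has positive Gauss curvature and is $C^{2,\beta}$ for every $\beta<1$;*

*(ii) no nonempty open subset of $\partial C$ is of class $C^3$ or lies in an algebraic hypersurface;*

*(iii) $\mathbb K(C)$ is attaining.*

*Proof.* By mollification, choose a smooth convex $\varphi$ with $|\varphi-\operatorname{dist}(\cdot,C_0)|\le\delta/4$. For large $M$, the function $M\|x\|^2+\sum_jg_{\gamma_j}(x_j)$ is nonnegative and has positive definite Hessian. Put
$$\Phi=\varphi-\frac\delta2+\varepsilon\Bigl(M\|x\|^2+\sum_jg_{\gamma_j}(x_j)\Bigr),\qquad C=\{\Phi\le0\}.$$
For small $\varepsilon>0$ we have $\Phi<0$ on $C_0$, and $\Phi>0$ at distance at least $\delta$ from $C_0$. This gives the approximation and (i).

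If an open piece of $\partial C$ were $C^3$, a suitably scaled local defining function would contradict Lemma 3.2. If a nonzero polynomial vanished on such a piece, one of least degree would have nonzero gradient somewhere on it, with the same contradiction. This proves (ii).

Finally, take $p,t,q$ as in Lemma 2.2, scaled so that $\nabla t=-\nabla\Phi(p)$. On $\partial C$ near $p$, Lemma 3.2 gives $q(p+x)\ge c\|x\|^3$, whereas $t(p+x)^2=O(\|x\|^4)$. This proves (iii). □

## 4 A characterization of second-order cones

### 4.1 The theorem and its proof

The classical theorem of Maschke, Pick and Berwald recognizes quadrics from their third derivatives; see [9] and Lemma 5.2. We show that attainability forces its hypothesis.

**Theorem 4.1.** *Let $\mathbb K\subset\mathbb R^n$ be a proper cone. Suppose that $n\ge5$ and its boundary is $C^3$, or that $n=4$ and its boundary is $C^{3,1}$. Then $\mathbb K$ is attaining if and only if it is a second-order cone.*

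In the next three lemmas, $\mathbb K(C)$ is attaining and $m=n-2\ge2$. An open piece of $\partial D$ is the graph of a $C^3$ function $h$ on an open set $U\subseteq\mathbb R^m$, with positive definite Hessian and $D$ above the graph.

Let $h_2^x$ and $h_3^x$ be the quadratic and cubic Taylor terms of $h$ at $x$. On a two-dimensional subspace with Euclidean structure $h_2^x$, there is a unique decomposition
$$h_3^x=h_2^x\,\ell+H,$$
with $\ell$ linear and $H$ harmonic. For $v\ne0$, we call $(x,v)$ a *Darboux pair* if $H\ne0$ and $H(v)=0$ for some such subspace containing $v$. For $m=2$ these are the classical Darboux directions. If $v,e$ is an orthonormal basis of the subspace, the condition says that
$$h_3^x(v+ie)\in i\mathbb R\setminus\{0\}.\tag{6}$$
Indeed, if $H(sv+ye)=\alpha(s^3-3sy^2)+\beta(3s^2y-y^3)$, then $h_3^x(v+ie)=4(\alpha+i\beta)$.

Call $(x,v)$ *controlled* if it has a neighbourhood $U'\times W$ such that, for some $N$, we have $\partial_w^4h\le N$ on $U'$ for all $w\in W$.

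**Lemma 4.1.** *Controlled pairs are dense in $U\times(\mathbb R^m\setminus\{0\})$.*

*Proof.* Given a nonempty open set $O$ of pairs, choose a closed ball $O'\subset O$ and $r>0$ such that $(x+sv,v)\in O$ for $(x,v)\in O'$ and $|s|<r$. The graph of $s\mapsto h(x+sv)$ is a curved arc of a planar section of $D$. By Lemmas 2.3 and 2.4, there are an integer $N$ and an open interval $J\subset(-r,r)$ with rational endpoints on which $\partial_v^3h(x+sv)-Ns$ is nonincreasing.

For fixed $(N,J)$ this is a closed condition on $(x,v)$. By Baire's theorem, one such condition holds on an open set. If $(x,v)$ lies in that set and $s\in J$, then $(x+sv,v)\in O$ is controlled. □

**Lemma 4.2.** *No Darboux pair is controlled.*

*Proof.* Suppose otherwise, and restrict $h$ to the corresponding two-dimensional plane. After an affine change of coordinates, the pair is $(0,e_1)$ and
$$h(x)=\|x\|^2+\|x\|^2\ell(x)+H(x)+o(\|x\|^3),\qquad x\in\mathbb R^2.$$
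Reflecting $x_2$ if necessary, $H(\sin\theta,-\cos\theta)=\beta\cos3\theta$ with $\beta>0$.

*Step 1: small sections.* For small $r>0$ and affine functions $\lambda$ with $\|\lambda\|<1$, cut $D$ with the plane $y=r^2+r^4\lambda(x/r)$. In the coordinates $\xi=x/r$, the section $S_\lambda$ is given by
$$F(\xi):=r^{-2}h(r\xi)-1-r^2\lambda(\xi)\le0.$$
As $r\to0$, we have $F\to\|\xi\|^2-1$ in $C^3$ on compact sets, uniformly in $\lambda$. Fix a small $\theta_0>0$. The lower boundary of $S_\lambda$ over $|\xi_1|<2\theta_0$ is a curved arc $\Gamma_\lambda$, the graph of a function $g$ whose tangent vectors $w=(1,g')$ lie in a compact subset of $W$.

On this arc $g''''$ is bounded above. For smooth $h$, differentiating $F(s,g(s))=0$ four times gives
$$-(\partial_2F)\,g''''=\partial_w^4F+\text{terms involving derivatives of order at most three}.$$
Here $-\partial_2F\ge c$ and $\partial_w^4F\le r^2N$. The general case follows by mollification, which preserves the upper bound and gives $C^3$ convergence of $F$ and $g$.

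*Step 2: three contacts.* The function
$$\Psi(\theta)=\prod_{k=-1}^1\bigl(1-\cos(\theta-k\theta_0)\bigr)$$
equals $-\frac14\cos3\theta$ plus a trigonometric polynomial of degree at most two. So $4\beta\Psi=q_0-H$ on the unit circle for some quadratic $q_0$. On $\partial S_\lambda$, uniformly as $r\to0$,
$$q:=r^{-1}(\|\xi\|^2-1)+\ell+q_0=4\beta\Psi+o(1).$$
Apply (F) to $q$, with $z$ the centroid of the three zeros of $\Psi$ on the circle. The resulting affine function $\ell'$ is at least $-o(1)$ at three points tending to these zeros, and at most $o(1)$ at $z$. Hence $\ell'\to0$.

The zeros of $q+\ell'$ on $\partial S_\lambda$ therefore approach those of $\Psi$. Their convex hull contains $z$, so there is one near each of the three. Also $q+\ell'$ is negative at the origin. Thus it is inscribed, with three contacts on $\Gamma_\lambda$.

Fix $r$ small. By Lemmas 2.3 and 2.5, each $\Gamma_\lambda$ contains a conic arc. By Baire's theorem, there are an open set $\Lambda$ of functions $\lambda$ and a fixed open interval of abscissae over which all $\Gamma_\lambda$, $\lambda\in\Lambda$, are conic arcs. Restrict the arcs to this interval and view them on the graph of $h$.

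*Step 3: a quadric.* We use the classical five-point argument. Take $\lambda_0\in\Lambda$ and a small affine $\mu\ne0$ vanishing at two points $A,A'$ of $\Gamma_{\lambda_0}$. Put $\lambda_k=\lambda_0+k\mu$ for $k=1,2$. All three arcs pass through $A$ and $A'$, and these are simple zeros of $\mu$ along each arc. Choose a third point $P\in\Gamma_{\lambda_2}$.

Quadratics in three variables have ten coefficients. So some nonzero quadratic $\mathcal Q$ vanishes at $A,A',P$ and at three more points on each of $\Gamma_{\lambda_0}$ and $\Gamma_{\lambda_1}$. It then vanishes on these two arcs.

Let $\lambda$ be near $\lambda_2$ with $P\in\Gamma_\lambda$. Then $\Gamma_\lambda$ meets each of the two arcs near $A$ and near $A'$. Unless its plane contains $A$ or $A'$, these four points and $P$ are distinct, so $\mathcal Q$ vanishes on $\Gamma_\lambda$. By continuity this holds without the exception. These arcs cover a neighbourhood of $A$ in the graph of $h$.

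The affine function $\partial_y\mathcal Q$ cannot vanish throughout this nonplanar piece. Otherwise $\mathcal Q$ would depend only on $x$, and would be zero. At a point where $\partial_y\mathcal Q\ne0$, translate and shear so that the tangent plane is $y=0$. The equation $\mathcal Q=0$ becomes $y=h_2(x)+y\ell_1(x)+\alpha y^2$ with $\ell_1$ linear, so $h_3=h_2\ell_1$ there. This point is within $O(r)$ of the origin. For small $r$, this contradicts $H\ne0$ and the continuity of the harmonic part. □

The next lemma is the reason for the different assumptions in dimensions four and five.

**Lemma 4.3.** *If $m\ge3$ and $h_2^x$ does not divide $h_3^x$ at some $x$, then the set of Darboux pairs has nonempty interior.*

*Proof.* Use $h_2=h_2^x$ as the Euclidean structure, and let $B$ be the complex symmetric trilinear form of $h_3=h_3^x$. The manifold
$$\mathcal V=\{v+ie:v,e\in\mathbb R^m\text{ orthonormal}\}$$
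is connected, and its multiples exhaust the complex zeros of $h_2$. Since $h_2$ is irreducible, the Nullstellensatz shows that $h_3$ is not identically zero on $\mathcal V$. But $h_3$ has a zero on $\mathcal V$, because two forms in at least three variables have a common nontrivial complex zero.

So the differential of $|h_3|^2$ on $\mathcal V$ is nonzero at some $\zeta=v+ie$. In particular $h_3(\zeta)\ne0$. The tangent space at $\zeta$ is spanned by $i\zeta$ and the vectors $u,iu$ with real $u\perp v,e$. Hence $B(\zeta,\zeta,u)\ne0$ for some such unit vector $u$.

Multiply $\zeta$ by a complex number of modulus one to arrange (6). A further multiplication by $e^{i\pi/3}$ preserves (6), so we may also assume $\operatorname{Im}B(\zeta,\zeta,u)\ne0$. Then the real part of
$$\theta\mapsto h_3\bigl(v+i(e\cos\theta+u\sin\theta)\bigr)$$
changes sign at $0$, while its imaginary part is nonzero on a small closed interval around $0$. Both properties persist on that interval when $(x,v)$ is perturbed and $v,e,u$ are orthonormalized again. By the intermediate value theorem, all nearby pairs are Darboux pairs. □

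*Proof of Theorem 4.1.* Second-order cones are attaining by the theorem of Luo and Zhang quoted in Section 1.

Conversely, let $\mathbb K=\mathbb K(C)$ be attaining. The set $\Omega\subseteq\partial C$ of points with positive Gauss curvature is open. It is nonempty, since it contains any point of $C$ farthest from the origin. Near a point of $\Omega$, write the corresponding piece of $\partial D$ as the graph of $h$.

We claim that $h_2^x$ divides $h_3^x$ everywhere. For $m\ge3$, a failure would give a controlled Darboux pair by Lemmas 4.1 and 4.3. For $m=2$, a failure gives a Darboux pair because a harmonic cubic has a real zero direction, and every pair is controlled because $h\in C^{3,1}$. Both cases contradict Lemma 4.2.

By Lemma 5.2, the corresponding piece of $\partial\mathbb K^*$ lies locally in a quadric $\{\mathbf z^\top\mathsf J\mathbf z=0\}$, with $\mathsf J$ of signature $(n-1,1)$. Its normals lie in $\{\mathbf y^\top\mathsf J^{-1}\mathbf y=0\}$. So $\Omega$ lies locally in quadrics of this signature.

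An open piece determines such a quadric. Hence a component $\Omega_0$ of $\Omega$ lies in a single one. The affine part of that quadric is smooth with nowhere vanishing Gauss curvature. By continuity of curvature, the closure of $\Omega_0$ lies in $\Omega$. Since $\partial C$ is connected, $\Omega_0=\partial C$. Therefore $\partial\mathbb K\setminus\{\mathbf o\}$ is open and closed in the punctured quadric cone, and it is one of the two nappes. □

**Remark 1.** The argument is local until its last paragraph. For any attaining proper cone with $n\ge5$, every connected open piece of $\partial C$ that is $C^3$ with positive curvature lies on a quadric.

**Remark 2.** Both theorems also describe primal attainability in the completely positive reformulation (CP) of [1]. An optimal $\mathbf y$ gives the optimal matrix $\mathbf y\mathbf y^\top$. Conversely, let $\sum_j\mathbf y_j\mathbf y_j^\top$ be optimal for (CP), with objective matrix $\mathsf G$. By [1, Theorem 3.1], each $\mathbf y_j$ is a zero of the copositive matrix $\mathsf G-p^*\mathbf a\mathbf a^\top$. Some $\mathbf y_j$ has $\mathbf a^\top\mathbf y_j>0$, and rescaling it solves (SCQP).

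### 4.2 Examples

**Example 1.** For $4\le p<\infty$ and $n\ge4$, the cone $\{(y_0,y)\in\mathbb R^n:\|y\|_p\le y_0\}$ has $C^{3,1}$ boundary and is not a second-order cone. By Theorem 4.1 it is not attaining.

**Example 2.** For $n=3$, the cone over $C=\{x_1^4+x_2^4\le1\}$ is attaining. So Theorem 4.1 fails in dimension three, even for analytic boundaries.

To see this, take $p,t,q$ as in Lemma 2.2, and suppose that $q$ vanishes along $\partial C$ at $p$ to higher order than $t^2$. If $p$ is on a coordinate axis, let $s$ be the other coordinate. The functions $1,s,s^2,t,st,t^2$ vanish to the distinct orders $0,1,2,4,5,8$, so this is impossible.

Otherwise, by symmetry, $p$ lies on the graph of $g(s)=-(1-s^4)^{1/4}$, $0<s<1$. Since $q\ge0$, it vanishes there to order at least six. The conic $\{q=0\}$ is locally a graph $e\le g$. As for any conic graph with $e''>0$, the function $(e'')^{-2/3}$ is a quadratic. It agrees with $w=(g'')^{-2/3}$ through order three at $p$, so $w'''(p)=0$. Differentiation gives
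$$w'''=\frac{140}{27}\,\frac{w}{s^3}\,(r-1)(2r+1)(r+2),\qquad r=\frac{s^4}{1-s^4}.$$
Thus $r=1$ at $p$, and $w''''(p)>0$. It follows that $g''<e''$, and hence $g<e$, on a punctured neighbourhood of $p$. This is a contradiction.

## 5 Appendix: two classical facts

The first lemma is due to Kneser [4]; see also [12, Lemma 3.1].

**Lemma 5.1.** *Fix any Euclidean structure on the plane. If a disc in $S$ touches a curved arc at two points, then the osculating disc at some point of the closed subarc between them lies in $S$.*

*Proof.* Let $a<b$ be the contacts, and let $z$ be the midpoint of the subarc. If the largest disc in $S$ through $z$ is osculating, we are done. Otherwise it has a second contact $z'$, since it could be enlarged if it had none.

If $z'\notin[a,b]$, the chords $ab$ and $zz'$ cross. The difference of the normalized equations of the two circles is affine, with one weak sign at $a,b$ and the opposite one at $z,z'$. It therefore vanishes identically. The discs then coincide, and we may replace $z'$ by $a$.

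So we obtain a disc in $S$ with two contacts spanning at most half of $[a,b]$. Iterating, the contacts converge to one point. The centres are intersections of the normals at these contacts, so they converge to the centre of curvature at that point. □

The second lemma is a form of the Maschke–Pick–Berwald theorem [9]. We give a proof that needs only three derivatives.

**Lemma 5.2.** *Let $h$ be a $C^3$ function of $m\ge2$ variables with positive definite Hessian, such that $h_2^x$ divides $h_3^x$ at every point. Then its graph lies locally in a quadric whose homogenized equation has signature $(m+1,1)$.*

*Proof.* Write $\mathsf H$ for the Hessian, and normalize $h(0)=0$, $\nabla h(0)=0$, $\mathsf H(0)=\mathsf I$. The hypothesis reads
$$h_{ijk}=w_ih_{jk}+w_jh_{ik}+w_kh_{ij}$$
for a vector field $w$. Contracting with $\mathsf H^{-1}$ gives $w=\nabla\phi$, where $\phi=(\log\det\mathsf H)/(m+2)$.

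Put $\mathsf M=e^\phi\mathsf H^{-1}$ and $X=-\mathsf Mw$. Then $\partial_k\mathsf M=Xe_k^\top+e_kX^\top$. Equate the distributional derivatives $\partial_l\partial_k\mathsf M$ and $\partial_k\partial_l\mathsf M$, apply both to $e_k$, and sum over $k$. This gives $\partial_lX=\alpha e_l$ with $\alpha=(\operatorname{div}X)/m$. For $k\ne l$ we get $\partial_k\alpha=\partial_l\partial_kX_l=0$, so $\alpha$ is constant. Hence, for some vector $b$,
$$\mathsf M=\mathsf I+bx^\top+xb^\top+\alpha xx^\top,$$
$$e^{-2\phi}=\det\mathsf M=u(x):=(1+b^\top x)^2-\kappa\|x\|^2,\qquad\kappa=\|b\|^2-\alpha.$$

For $g(s)=h(sv)$, the hypothesis gives $g'''=3(w^\top v)g''$, so $g''(s)=\|v\|^2u(sv)^{-3/2}$. Integrating twice,
$$h(x)=\frac{\|x\|^2}{1+b^\top x+\sqrt{u(x)}}.$$
Thus the graph lies in the quadric $\|x\|^2=y(2+2b^\top x-\kappa y)$, which has the stated signature. □

## 6 Conclusion and outlook

The attainability theorem of [1] extends to a dense family of nowhere algebraic cones with $C^{2,\beta}$ boundary for all $\beta<1$. For $n\ge5$, the only proper cones with $C^3$ boundary to which it extends are second-order cones. By Lemma 2.1, the same statements hold for the irreducibility criterion [1, Corollary 2.2] for copositive matrices and $\mathbf a\in\mathbb K^*\setminus\{\mathbf o\}$.

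Two questions are not settled here. We do not know whether nowhere algebraic attaining cones can have $C^{2,1}$ boundary. We also do not know whether $C^3$ suffices in Theorem 4.1 when $n=4$. In that dimension there are at most three Darboux directions at each point, and the dense set of Lemma 4.1 could miss all of them.
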